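\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\Law}{\mathcal L}
\newcommand{\Sp}{\mathcal S}
\newcommand{\m}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\allowdisplaybreaks

\begin{document}

\title{Adapted Approximations without Strong Measurability,\\
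with Applications to Non-Markovian Control and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate controlled path-dependent McKean--Vlasov equations with jumps in
separable Hilbert spaces. The random coefficients are assumed jointly
measurable, square integrable and uniformly Lipschitz, with the nonseparable
supremum metric on c\`adl\`ag histories. Such coefficients need not be strongly
measurable as function-valued maps, and may have no elementary approximation in
norm. We prove in ZFC that the control problem is nevertheless approximated by
elementary coefficients. These are built from finitely many samples of the
original ones, keep the Lipschitz constant, and read finitely many coordinates of
the history at finitely many deterministic times. States and costs converge for
every square-integrable control with values in a Polish space, and uniformly on
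every $L^2$-tight class of controls. Among uniformly square-integrable classes,
tightness is also necessary for this to hold for all coefficients. After an
explicit penalty is added, optimal values converge over every class.

Sampling preserves the Isaacs condition. We deduce that zero-sum games with such
coefficients have a value under that condition, provided the action spaces are
compact, there is no law dependence, and the filtration is generated by the noise.
The diffusion and the jumps may be controlled and degenerate, and no continuity in
the scenario or in time is required.
\end{abstract}

\section{Introduction}

This paper concerns the controlled equation
\begin{equation}\label{eq:sde}
\begin{aligned}
 dX_t^\alpha&=b(\omega,t,Z_t^\alpha)\,dt+\sigma(\omega,t,Z_t^\alpha)\,dW_t
 +\int_{\mathsf E}\gamma(\omega,t,Z_t^\alpha,e)\,\widetilde N(dt,de),
 \qquad X_0^\alpha=\xi,\\
 Z_t^\alpha&=\bigl((X^\alpha)^{t-},\Law(X^\alpha_{t-}),\alpha_t,\Law(\alpha_t)\bigr),
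\end{aligned}
\end{equation}
in a separable Hilbert space $H$, with cost
\begin{equation}\label{eq:cost}
 J(\alpha)=\E\Bigl[\int_0^Tf(\omega,t,Z_t^\alpha)\,dt
 +g\bigl(\omega,X^\alpha,\Law(X_T^\alpha)\bigr)\Bigr].
\end{equation}
Here $X^{t-}$ is the path stopped just before $t$, and the control takes values in
a Polish space $(A,\rho)$. Write $F=(b,\sigma,\gamma,f)$. We ask when $(F,g)$ can
be replaced by coefficients of piecewise Markovian type, with an error that is
small for all controls at once. Replacements of this kind are a main tool in the
theory of stochastic Bellman and Isaacs equations \cite{Qiu,QZ}.

Mirzaei and Qiu \cite[Proposition~5.1]{MQ} obtain one by approximating the map
$(\omega,t)\mapsto F(\omega,t,\cdot)$ in a weighted supremum norm. They assume that
this map is Borel measurable for the norm, and use the continuum hypothesis (CH) to
make it strongly measurable. Their approximants still depend on the whole history,
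and they point out that a reduction to finitely many history coordinates needs a
separate justification. Norm approximation is also restrictive: it is impossible
for the delayed term $X_{t/2}$ (Example~\ref{ex:delay}).

We dispense with both CH and function-space measurability, and we obtain the
reduction of the history. Our approximants have the form
\begin{equation}\label{eq:sampled}
 \bar F(\omega,t,\phi,\mu,a,\nu)
 =F\bigl(\omega_{l,j},t_{l,j},P\phi\circ\lambda_{l,j},P_\#\mu,a,\nu\bigr),
 \qquad(\omega,t)\in\Omega_{l,j}\times(s_l,s_{l+1}].
\end{equation}
Here $(s_l)$ is a deterministic grid, $(\Omega_{l,j})_j$ is a finite
$\F_{s_l}$-measurable partition, $P$ is a finite-rank projection, and
$\lambda_{l,j}$ is a deterministic time change with values in $\{s_0,\dots,s_l\}$.
We call such systems \emph{sampled}; see Definition~\ref{def:sampled}.

Let $\A$ be the set of square-integrable predictable controls. Fix a dense sequence
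$(a_i)$ in $A$ and put
\[
 \delta_n(\alpha)=\Bigl(\E\int_0^T\min_{i\le n}\rho(\alpha_t,a_i)^2\,dt\Bigr)^{1/2}.
\]
Then $\delta_n(\alpha)\to0$ for each $\alpha\in\A$. A class $\U\subseteq\A$ is
\emph{$L^2$-tight} if the convergence is uniform on $\U$. If $A$ is compact, $\A$
itself is $L^2$-tight. Our main results are gathered below; the details are in
Theorem~\ref{thm:approx}, Corollary~\ref{cor:values}, and
Theorems~\ref{thm:necessity} and~\ref{thm:game}.

\begin{theorem}\label{thm:main}
Let $\xi$ be square integrable, and let $F$ and $g$ be jointly measurable, square
integrable and uniformly Lipschitz, as specified in Assumption~{\rm(A)} of
Section~\ref{sec:setting}. The following hold in ZFC.
\begin{enumerate}[(i)]
\item There are sampled systems $(F^n,g^n)$, with the same Lipschitz constant $L$,
and a constant $C=C(L,T)$ such that their states and costs satisfy
\[
 \Bigl(\E\sup_{t\le T}\|X_t^{n,\alpha}-X_t^\alpha\|^2\Bigr)^{1/2}
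 +|J_n(\alpha)-J(\alpha)|\le\frac1n+C\delta_n(\alpha)
 \qquad\text{for all }\alpha\in\A.
\]
In particular, the convergence is uniform on every $L^2$-tight class.
\item For every nonempty $\U\subseteq\A$, we have
$\inf_\U(J_n+C\delta_n)\to\inf_\U J$.
\item If $\U$ is uniformly square integrable but not $L^2$-tight, there is a system
with bounded deterministic coefficients whose states cannot be approximated
uniformly on $\U$ by those of sampled systems.
\item Suppose that $A=A_1\times A_2$ is compact, that $F$ and $g$ do not depend on
the laws, and that the filtration is generated by $W$ and $N$. Under the Isaacs
condition \eqref{eq:isaacs}, the zero-sum game with payoff $J$ has a value.
\end{enumerate}
\end{theorem}

Assertion~(i) has two obstacles. The state space is not locally compact, and the
coefficients have no compactness property. Moreover, paths with different jump
times are far apart, so even a single solution need not be essentially separably
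valued in the supremum metric. We show that, for a finite action set, all controlled
trajectories are close to finite-dimensional step paths run on one random clock,
which does not depend on the control. Along that clock $F$ becomes a Lipschitz field
on a separable space, and this field can be sampled.

For comparison, \cite[Lemma~5.5]{Qiu}, \cite[Section~4]{MQ} and
\cite[Appendix~E]{BDFF} approximate function-valued processes in norm, while
\cite{Tan} proves convergence of discretized values for path-dependent control of
continuous finite-dimensional diffusions. Grids adapted to jump times go back to
Platen \cite{Platen}, and compactness of trajectories of deterministic Lipschitz
inclusions in Banach spaces is classical \cite{Tol}. Assertion~(iii) shows that
uniformity over a non-tight class, which \cite{MQ} obtains, does require a further
hypothesis on the coefficients.

Assertion~(iv) extends the theorem of Fleming and Souganidis \cite{FS} to measurable
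random coefficients. Markovian games with jumps are treated in \cite{Biswas,BHL}, and
path-dependent games with continuous data in \cite{PZ,PTZ}. For random coefficients,
Qiu and Zhang \cite{QZ} show that the upper and lower values are viscosity solutions
of stochastic Isaacs equations; their uniqueness result needs additional assumptions
on the diffusion coefficient. To our knowledge, existence of a value in the
generality of (iv) is new. The form \eqref{eq:sampled} matters here, because
averaging coefficients can destroy the Isaacs condition.

Section~2 contains the setting, two examples and a sampling lemma. Section~3 proves
the compactness property of controlled trajectories. Section~4 constructs the
approximations and proves their sharpness. Section~5 treats games.

\section{Preliminaries}

\subsection{The controlled equation}\label{sec:setting}

We use the setting of \cite[Section~5]{MQ}. The stochastic basis
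$(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfies the usual conditions, and $H,H_0$ are
nonzero real separable Hilbert spaces. Relative to $(\F_t)$, $W$ is a cylindrical
Brownian motion on $H_0$, and $N$ is an independent Poisson random measure with
compensator $dt\,\vartheta(de)$. The measure $\vartheta$ is $\sigma$-finite on a
standard Borel space $\mathsf E$, and $\widetilde N=N-dt\,\vartheta$. Put
$\m=\PP\otimes dt$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm for $\m$ or
$\PP$, according to the domain.

Let $\mathsf D=D([0,T];H)$, with the $\sigma$-algebra generated by the evaluations
and with the supremum metric. Fix $a_*\in A$. The spaces
\[
 \mathsf Z=\mathsf D\times\mathcal P_2(H)\times A\times\mathcal P_2(A),\qquad
 \mathsf Z_T=\mathsf D\times\mathcal P_2(H)
\]
carry the product $\sigma$-algebras and the sum metrics $d$, with the Wasserstein
distance $W_2$ on the measure factors. Put $z_*=(0,\delta_0,a_*,\delta_{a_*})$. The
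field $F$ takes values in the separable Banach space
\[
 \mathsf B=H\times\mathcal L_2(H_0,H)\times L^2(\vartheta;H)\times\R
\]
with the sum norm, where $\mathcal L_2$ denotes the Hilbert--Schmidt operators. The
stopped path $\phi^{t-}$ equals $\phi$ on $[0,t)$ and $\phi(t-)$ on $[t,T]$, with
$\phi(0-)=\phi(0)$. It contains the current state, so we do not list that state as a
separate argument.

\medskip\noindent\textbf{Assumption (A).}
\begin{enumerate}[(i)]
\item $\xi$ is $\F_0$-measurable and square integrable.
\item $F\colon\Omega\times[0,T]\times\mathsf Z\to\mathsf B$ is jointly measurable,
with the predictable $\sigma$-algebra on $\Omega\times[0,T]$. Every section
$F(\omega,t,\cdot)$ is $L$-Lipschitz, and $\|F(\cdot,\cdot,z_*)\|_2<\infty$.
\item $g\colon\Omega\times\mathsf Z_T\to\R$ is jointly measurable, with $\F_T$ on
$\Omega$. Every section is $L$-Lipschitz, and $\|g(\cdot,0,\delta_0)\|_2<\infty$.
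\end{enumerate}

Thus $\A$ consists of the predictable $\alpha$ with $\|\rho(\alpha,a_*)\|_2<\infty$.
For $A'\subseteq A$, let $\A(A')$ be the set of $A'$-valued members of $\A$. Let $\Sp$
be the space of adapted c\`adl\`ag $H$-valued processes with
$\|X\|_\Sp^2=\E\|X\|_\infty^2<\infty$. For $X\in\Sp$ and $\alpha\in\A$, write
\[
 Z_t(X,\alpha)=\bigl(X^{t-},\Law(X_{t-}),\alpha_t,\Law(\alpha_t)\bigr),\qquad
 \hat Z(X)=\bigl(X,\Law(X_T)\bigr).
\]
On the null set of times where $\Law(\alpha_t)\notin\mathcal P_2(A)$, replace it by
$\delta_{a_*}$. Each evaluation of $X^{t-}$ is adapted and left-continuous in $t$.
Hence $Z(X,\alpha)$ and $F(Z(X,\alpha))$ are predictable; we often suppress
$(\omega,t)$ in this way. For predictable
$Y=(Y^b,Y^\sigma,Y^\gamma,Y^f)\in L^2(\m;\mathsf B)$, put
\[
 I(Y)_t=\xi+\int_0^tY_s^b\,ds+\int_0^tY_s^\sigma\,dW_s
 +\int_0^t\!\int_{\mathsf E}Y_s^\gamma(e)\,\widetilde N(ds,de).
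\]

\begin{lemma}\label{lem:stability}
Assume {\rm(A)}.
\begin{enumerate}[(i)]
\item Equation \eqref{eq:sde} has a unique solution $X^\alpha\in\Sp$. The Picard
iterates $X^{\alpha,0}\equiv\xi$, $X^{\alpha,r+1}=I(F(Z(X^{\alpha,r},\alpha)))$
converge to it in $\Sp$, uniformly over controls with
$\|\rho(\alpha,a_*)\|_2$ bounded.
\item Let $(\bar F,\bar g)$ satisfy {\rm(A)} with the same $L$ and $\xi$, and let
$\bar X,\bar J$ be its states and cost. For $\alpha,\alpha'\in\A$,
\begin{multline*}
 \|\bar X^{\alpha'}-X^\alpha\|_\Sp+|\bar J(\alpha')-J(\alpha)|\\
 \le C(L,T)\bigl(\|(\bar F-F)(Z^\alpha)\|_2+\|(\bar g-g)(\hat Z(X^\alpha))\|_2
 +\|\rho(\alpha,\alpha')\|_2\bigr).
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
Doob's inequality, the It\^o isometries, and coupling on $\Omega$ give
\begin{align}
 \E\sup_{s\le t}\|I(Y)_s-I(Y')_s\|^2&\le C_T\,\E\int_0^t|Y_s-Y'_s|^2\,ds,\label{eq:doob}\\
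 \E\,d\bigl(Z_t(X,\alpha),Z_t(X',\alpha')\bigr)^2
 &\le8\,\E\Bigl[\sup_{s\le t}\|X_s-X'_s\|^2+\rho(\alpha_t,\alpha'_t)^2\Bigr]
 \quad\text{for a.e.\ }t.\label{eq:coupling}
\end{align}
Iterating,
$\|X^{\alpha,r+1}-X^{\alpha,r}\|_\Sp^2\le(C^r/r!)\|X^{\alpha,1}-X^{\alpha,0}\|_\Sp^2$.
This gives existence and uniform convergence. Uniqueness follows from Gronwall's
lemma. For (ii), split the difference of the integrands into $(\bar F-F)(Z^\alpha)$
and a difference of two values of $\bar F$, and apply the same estimates and
Gronwall's lemma. The same splitting then bounds the costs.
\end{proof}

\subsection{Two obstructions}

The norm used in \cite{MQ} is $\|h\|_*=\sup_z|h(z)|/(1+d(z,z_*))$. Our first example
shows that approximation in this norm is not available under (A).

\begin{example}\label{ex:delay}
Fix a unit vector $x\in H$ and let $h_r(\phi)=\langle\phi(r),x\rangle$. For $r\ne r'$,
take paths with $\phi(r)=Rx$, $\phi(r')=0$ and $\|\phi\|_\infty=R$. Letting
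$R\to\infty$ gives $\|h_r-h_{r'}\|_*\ge1$. The delayed cost $f(t,\cdot)=h_{t/2}$
satisfies (A), but a field with finitely many sections is at distance at least $1/2$
from it for all but finitely many $t$.

Similarly, $g(\omega,\cdot)=h_{\tau(\omega)}$ has no simple approximation in norm if
$\PP(\tau=r)=0$ for every $r$. Suppose there is a probability measure on all subsets
of $(0,T)$ that vanishes on points, and let $\tau$ be the coordinate of such a factor
of $\Omega$. Then $\omega\mapsto h_{\tau(\omega)}$ is even Borel measurable for the
norm. The norm approximation of \cite{MQ} therefore needs a hypothesis excluding such
measures.
\end{example}

The second example shows that ordinary time discretization also fails.

\begin{example}
Let $H=\R$ and $g(\phi)=1\wedge\sup\{|\phi(t)-\phi(t-)|:t/T\notin\mathbb Q\}$. This
functional is measurable and $2$-Lipschitz. It vanishes on all step and piecewise
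linear interpolations on the grids $\{iT/k\}$. Along a Poisson process it equals $1$
almost surely on the event that a jump occurs.
\end{example}

\subsection{Tight families and sampling}

\begin{definition}
Let $(S,\mathcal M,\pi)$ be a finite measure space and $(\mathsf O,d)$ a separable
metric space. A family of measurable maps $S\to\mathsf O$ is \emph{$L^2$-tight} if,
for every $\eps>0$, there is a nonempty finite set $K\subseteq\mathsf O$ such that
$\|d(O,K)\|_{L^2(\pi)}\le\eps$ for every member $O$.
\end{definition}

For controls this agrees with the definition in the introduction. The property is
preserved by finite products and by uniform approximation in $L^2$. It holds for maps
into a fixed totally bounded set, and for uniformly square-integrable maps into a
finite-dimensional normed space.

The next lemma uses the nearest-point construction of \cite[Section~2]{MQ}, applied to
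finitely many evaluations of a field.

\begin{lemma}[Sampling]\label{lem:sampling}
Let $G\colon S\times\mathsf O\to\mathsf B$ be measurable and square integrable in the
first variable and $L$-Lipschitz in the second. Let $\mathcal O$ be an $L^2$-tight
family of maps $S\to\mathsf O$, and let $\mathcal M_0$ be an algebra that is dense in
$\mathcal M$ in measure. Then:
\begin{enumerate}[(i)]
\item for every $\eps>0$ there is a map $\iota\colon S\to S$ with finite range and
level sets in $\mathcal M_0$ such that
\[
 \int_S\bigl|G(s,O(s))-G(\iota(s),O(s))\bigr|^2\,\pi(ds)\le\eps^2
 \qquad\text{for all }O\in\mathcal O;
\]
\item the maps $s\mapsto G(s,O(s))$, $O\in\mathcal O$, form an $L^2$-tight family.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a finite $K$ with $2L\|d(O,K)\|_{L^2(\pi)}\le\eps/2$ for all $O\in\mathcal O$.
The map $G_K(s)=(G(s,o))_{o\in K}$ is square integrable with values in the separable
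space $\mathsf B^K$, which we give the maximum norm. Choose $s_1,s_2,\dots$ such that
the $G_K(s_j)$ are dense in its range. Let $\iota_n(s)$ be the first of
$s_1,\dots,s_n$ that minimizes $|G_K(s)-G_K(s_j)|$. By dominated convergence,
$\|G_K-G_K\circ\iota_n\|_{L^2(\pi)}<\eps/2$ for some $n$. Changing $\iota_n$ on a set
of small measure, without enlarging its range, gives a map $\iota$ with level sets in
$\mathcal M_0$ that satisfies the same bound.

Replacing $O(s)$ by a nearest point of $K$ in both terms proves (i). It also shows that
$G(\cdot,O)$ is within $\eps$ in $L^2$ of the finite set
$\{G(s_j,o):j\le n,\ o\in K\}$, which proves (ii).
\end{proof}

\section{Compactness of controlled trajectories along a random clock}

Throughout this section, (A) holds and $A'\subseteq A$ is finite and nonempty.

\subsection{The clock}

Choose finite-rank orthogonal projections $P_m$ increasing to the identity of $H$, and
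measurable sets $E_m\uparrow\mathsf E$ of finite $\vartheta$-measure. Choose integers
$k=k_m\ge m(1+\vartheta(E_m))^2$ and put $t_i=iT/k$. We suppress the dependence of the
grid on $m$.

Let $\theta_0=0$. For $1\le i\le k$, let $\theta_i$ be the first time in
$(t_{i-1},t_i]$ at which $N$ has an atom with mark in $E_m$, and let $\theta_i=t_i$ if
there is no such first time. Then $\theta_i$ is $\F_{t_i}$-measurable. Define
\[
 \lambda^m(s)=t_i\quad\text{for }s\in[\theta_i,\theta_{i+1}),\ i<k,\qquad
 \lambda^m(s)=T\quad\text{for }s\in[\theta_k,T],
\]
and put $\Pi_mX=P_mX\circ\lambda^m$. Path by path, $\Pi_m$ is a linear contraction. The
process $\Pi_mX$ need not be adapted, but we use the norm $\|\cdot\|_\Sp$ for it too.
The truncated clock $\lambda^m\wedge t_i$ depends only on $\theta_1,\dots,\theta_i$, so
it is $\F_{t_i}$-measurable.

\begin{definition}
A family $\mathcal X\subseteq\Sp$ is \emph{regular} if the variables
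$\|X\|_\infty^2$, $X\in\mathcal X$, are uniformly integrable and
$\sup_{X\in\mathcal X}\|X-\Pi_mX\|_\Sp\to0$ as $m\to\infty$.
\end{definition}

Since the $\Pi_m$ are contractions, a family that is uniformly approximable in $\Sp$ by
regular families is regular.

\begin{lemma}\label{lem:integrals}
If $\mathcal Y$ is an $L^2$-tight family of predictable $\mathsf B$-valued processes,
then $\{I(Y):Y\in\mathcal Y\}$ is regular.
\end{lemma}

\begin{proof}
Consider the elements $(b,\sigma,\gamma,f)\in\mathsf B$ such that, for some $m_0$, the
first three entries take values in $P_{m_0}H$, and $\gamma$ is bounded and vanishes off
$E_{m_0}$. They are dense in $\mathsf B$. By tightness, \eqref{eq:doob} and the
preceding observation, we may assume that all $Y\in\mathcal Y$ take values in one finite
set of such elements. We may also assume that $\xi$ is bounded and $P_{m_0}H$-valued.

Then $X=I(Y)$ takes values in $P_{m_0}H$, and
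\[
 X_t=X_t^c+\int_0^t\!\int_{E_{m_0}}Y_s^\gamma(e)\,N(ds,de),
\]
where $X^c$ is a continuous It\^o process whose coefficients are bounded uniformly in
$Y$. In particular $\E\|X\|_\infty^4$ is bounded uniformly in $Y$.

Let $m\ge m_0$. Outside an event of probability at most $T^2\vartheta(E_m)^2/k$, each
grid interval contains at most one atom with mark in $E_m$. We work outside that event.
If $s\in[t_{i-1},\theta_i)$, then $\lambda^m(s)=t_{i-1}$ and $X$ has no jump in
$(t_{i-1},s]$. If $s\in[\theta_i,t_i]$, then $\lambda^m(s)=t_i$ and $X$ has no jump in
$(s,t_i]$. Therefore
\[
 \|X-\Pi_mX\|_\infty\le\max_{1\le i\le k}\ \sup_{s,s'\in[t_{i-1},t_i]}\|X_s^c-X_{s'}^c\|.
\]
By the Burkholder--Davis--Gundy inequality, the fourth moment of the right side is at
most $Ck\cdot k^{-2}$. The probability of the exceptional event tends to zero, and the
uniform fourth moment bound controls its contribution.
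\end{proof}

\subsection{The coefficients along the clock}

Fix $m$. For $0\le i<k$, let
\[
 \mathsf O_i=(P_mH)^{\{t_0,\dots,t_i\}}\times\mathcal P_2(P_mH)\times A\times\mathcal P_2(A),
\]
with the sum metric and the maximum norm on the first factor. This space is separable.
On $S_i=\Omega\times(t_i,t_{i+1}]$, define
\begin{align*}
 G_i\bigl(\omega,t,(y,\mu,a,\nu)\bigr)
 &=F\bigl(\omega,t,y\circ(\lambda^m(\omega)\wedge t_i),\mu,a,\nu\bigr),\\
 O_t^i(X,\alpha)&=\bigl((P_mX_{t_r})_{r\le i},\Law(P_mX_{t-}),\alpha_t,\Law(\alpha_t)\bigr).
\end{align*}
The field $G_i$ is predictable and square integrable for each point of $\mathsf O_i$,
and it is $L$-Lipschitz on $\mathsf O_i$. For the terminal cost, put
\[
 \hat G\bigl(\omega,(y,\mu)\bigr)=g\bigl(\omega,y\circ\lambda^m(\omega),\mu\bigr),\qquad
 \hat O(X)=\bigl((P_mX_{t_r})_{r\le k},\Law(P_mX_T)\bigr).
\]

\begin{lemma}\label{lem:reduction}
Let $\mathcal X$ be regular, and let $(X,\alpha)$ range over $\mathcal X\times\A(A')$.
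\begin{enumerate}[(i)]
\item For each $m$ and $i$, the families $\{O^i(X,\alpha)\}$ and $\{\hat O(X)\}$ are
$L^2$-tight.
\item As $m\to\infty$, uniformly in $(X,\alpha)$,
\[
 \Bigl\|F(Z(X,\alpha))-\sum_{i<k}\one_{S_i}G_i(O^i(X,\alpha))\Bigr\|_2
 +\bigl\|g(\hat Z(X))-\hat G(\hat O(X))\bigr\|_2\longrightarrow0.
\]
\item The family $\{F(Z(X,\alpha))\}$ is $L^2$-tight.
\end{enumerate}
\end{lemma}

\begin{proof}
The first component of $O^i$ is uniformly square integrable in a finite-dimensional
space. The laws $\Law(P_mX_{t-})$ have uniformly integrable second moments on $P_mH$,
so they form a totally bounded set for $W_2$. The last two components lie in the compact
set $A'\times\mathcal P_2(A')$. The same reasoning applies to $\hat O$, and (i) follows.

Let $t\in(t_i,t_{i+1}]$. If $t\le\theta_{i+1}$, then
$P_mX\circ(\lambda^m\wedge t_i)=(\Pi_mX)^{t-}$. Hence
\[
 \bigl\|X^{t-}-P_mX\circ(\lambda^m\wedge t_i)\bigr\|_\infty
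 \le\|X-\Pi_mX\|_\infty+2\|X\|_\infty\one_{\{\theta_{i+1}<t\}}.
\]
The set $\bigcup_i\{(\omega,t):\theta_{i+1}<t\le t_{i+1}\}$ has $\m$-measure at most
$T^2\vartheta(E_m)/k$. By regularity, both terms on the right tend to zero in
$L^2(\m)$, uniformly in $X$. Also $(1-P_m)X=(1-P_m)(X-\Pi_mX)$, so
\[
 W_2\bigl(\Law(X_{t-}),\Law(P_mX_{t-})\bigr)\le\|X-\Pi_mX\|_\Sp,
\]
and the same holds for $X_T$. The Lipschitz bounds now give (ii). Finally, (iii) follows
from (i), (ii) and Lemma~\ref{lem:sampling}(ii).
\end{proof}

\begin{theorem}\label{thm:regular}
Under {\rm(A)}, the family $\{X^\alpha:\alpha\in\A(A')\}$ is regular for every nonempty
finite $A'\subseteq A$.
\end{theorem}

\begin{proof}
The constant process $\xi=I(0)$ forms a regular family. Suppose the Picard iterates
$\{X^{\alpha,r}:\alpha\in\A(A')\}$ form a regular family. By
Lemma~\ref{lem:reduction}(iii), the integrands defining $X^{\alpha,r+1}$ are
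$L^2$-tight. By Lemma~\ref{lem:integrals}, the next iterates form a regular family.
Since the iterates converge uniformly in $\alpha$, the solutions form a regular family.
\end{proof}

\section{Adapted approximations}

\subsection{Sampled systems}

\begin{definition}\label{def:sampled}
A pair $(\bar F,\bar g)$ is \emph{sampled from} $(F,g)$ if there are a grid
$0=s_0<\dots<s_M=T$ and a finite-rank orthogonal projection $P$ with the following
properties.
\begin{enumerate}[(i)]
\item For each $l<M$, formula \eqref{eq:sampled} holds for a finite
$\F_{s_l}$-measurable partition $(\Omega_{l,j})_j$, points
$(\omega_{l,j},t_{l,j})\in\Omega\times[0,T]$, and nondecreasing right-continuous maps
$\lambda_{l,j}\colon[0,T]\to\{s_0,\dots,s_l\}$. At $t=0$ we set $\bar F=0$.
\item On the cells $\Omega_{M,j}$ of a finite $\F_T$-measurable partition,
$\bar g(\omega,\phi,\mu)=g(\omega_{M,j},P\phi\circ\lambda_{M,j},P_\#\mu)$, where
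$\lambda_{M,j}\colon[0,T]\to\{s_0,\dots,s_M\}$ is nondecreasing and right-continuous.
\end{enumerate}
\end{definition}

The maps $\phi\mapsto P\phi\circ\lambda_{l,j}$ and $\mu\mapsto P_\#\mu$ are measurable
contractions. A sampled system therefore satisfies (A) with the same $L$. On
$(s_l,s_{l+1}]$ it uses the history only through $PX_{s_0},\dots,PX_{s_l}$. It remains
sampled when the grid is refined.

\begin{proposition}\label{prop:finite}
Assume {\rm(A)}. For every nonempty finite $A'\subseteq A$ and $\eps>0$, there is a
sampled system with
\[
 \sup_{\alpha\in\A(A')}\Bigl(\|(\bar F-F)(Z^\alpha)\|_2
 +\|(\bar g-g)(\hat Z(X^\alpha))\|_2\Bigr)\le\eps.
\]
If $(\F_s^0)$ is an increasing family of algebras, each $\F_s^0\subseteq\F_s$ being dense
in probability, then one may take $\Omega_{l,j}\in\F^0_{s_l}$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:regular}, Lemma~\ref{lem:reduction} applies to
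$\mathcal X=\{X^\alpha:\alpha\in\A(A')\}$. Fix $m$ such that the error in
Lemma~\ref{lem:reduction}(ii) is at most $\eps/2$.

The finite unions of rectangles $\Omega'\times(s,s']$, with $t_i\le s<s'\le t_{i+1}$ and
$\Omega'\in\F_s^0$, form an algebra that is dense among the predictable subsets of $S_i$.
Apply Lemma~\ref{lem:sampling}(i) with this algebra to $G_i$ and
$\{O^i(X^\alpha,\alpha)\}$, for each $i<k$. Apply it also to $\hat G$ and
$\{\hat O(X^\alpha)\}$ with the algebra $\F_T^0$. Using the accuracy $\eps/(2k+2)$ each
time, we obtain maps $\iota_i\colon S_i\to S_i$ and $\hat\iota\colon\Omega\to\Omega$ with
finite ranges. For $(\omega,t)\in S_i$ and $(\omega',t')=\iota_i(\omega,t)$, set
\[
 \bar F(\omega,t,\phi,\mu,a,\nu)
 =F\bigl(\omega',t',P_m\phi\circ(\lambda^m(\omega')\wedge t_i),(P_m)_\#\mu,a,\nu\bigr).
\]
For $\omega'=\hat\iota(\omega)$, set
$\bar g(\omega,\phi,\mu)=g(\omega',P_m\phi\circ\lambda^m(\omega'),(P_m)_\#\mu)$. Thus the
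observed values of the path are replayed on the clock of the sampled scenario.

Take as $(s_l)$ the points $t_i$ together with the endpoints of all rectangles used. Then
$(\bar F,\bar g)$ is sampled. For $t>t_i$, the path $X^{t-}$ agrees with $X$ at
$t_0,\dots,t_i$. Hence on $S_i$,
\[
 \bar F(\omega,t,Z_t^\alpha)=G_i\bigl(\iota_i(\omega,t),O_t^i(X^\alpha,\alpha)\bigr),
\]
and similarly for $\bar g$. The triangle inequality gives the bound.
\end{proof}

\begin{theorem}\label{thm:approx}
Assume {\rm(A)}. There are $C=C(L,T)$ and sampled systems $(F^n,g^n)$ such that, for every
$\alpha\in\A$,
\begin{equation}\label{eq:main}
 \|(F^n-F)(Z^\alpha)\|_2+\|X^{n,\alpha}-X^\alpha\|_\Sp+|J_n(\alpha)-J(\alpha)|
 \le\frac1n+C\delta_n(\alpha).
\end{equation}
The events may be chosen from prescribed algebras as in Proposition~\ref{prop:finite}.
\end{theorem}

\begin{proof}
Let $A'=\{a_1,\dots,a_n\}$. By Proposition~\ref{prop:finite} and
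Lemma~\ref{lem:stability}(ii), there is a sampled system for which the left side of
\eqref{eq:main} is at most $1/n$ on $\A(A')$.

Given $\alpha\in\A$, let $\alpha'_t$ be the first point of $A'$ nearest to $\alpha_t$. Then
$\alpha'\in\A(A')$ and $\|\rho(\alpha,\alpha')\|_2=\delta_n(\alpha)$. Both systems are
$L$-Lipschitz. By Lemma~\ref{lem:stability}(ii), applied within each system, passing from
$\alpha'$ to $\alpha$ changes states and costs by at most $C\delta_n(\alpha)$. By
\eqref{eq:coupling}, it changes $(F^n-F)(Z^\alpha)$ in $L^2$ by at most
$2L\|d(Z^\alpha,Z^{\alpha'})\|_2\le C\delta_n(\alpha)$.
\end{proof}

\begin{corollary}\label{cor:values}
In Theorem~\ref{thm:approx}, let $\U\subseteq\A$ be nonempty, and put $V=\inf_\U J$ and
$\hat J_n=J_n+C\delta_n$. Then $\inf_\U\hat J_n\to V$ in $[-\infty,\infty)$. If
$\alpha^n\in\U$ is $\eps$-optimal for $\hat J_n$, then
$\limsup_nJ(\alpha^n)\le V+\eps$. If $\U$ is $L^2$-tight, the same holds with $J_n$ in
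place of $\hat J_n$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $J-1/n\le\hat J_n\le J+1/n+2C\delta_n$ on $\A$, and $\delta_n\to0$
pointwise. This gives the convergence of the infima, and also
$J(\alpha^n)\le\inf_\U\hat J_n+\eps+1/n$. On a tight class, $\delta_n\to0$ uniformly.
\end{proof}

\subsection{Tightness is necessary}

Call a field \emph{elementary Lipschitz} if, on each of finitely many sets
$\Omega_{l,j}\times(s_l,s_{l+1}]$ as above, it equals a fixed measurable Lipschitz map
$\mathsf Z\to\mathsf B$. No bound on the Lipschitz constants is prescribed. Sampled fields
are of this kind.

\begin{theorem}\label{thm:necessity}
Let $\U\subseteq\A$ be such that the functions $\rho(\alpha,a_*)^2$, $\alpha\in\U$, are
uniformly $\m$-integrable. Suppose $\U$ is not $L^2$-tight. Then there are $c>0$ and a
bounded deterministic system satisfying {\rm(A)} such that
\[
 \sup_{\alpha\in\U}\|(\bar F-F)(Z^\alpha)\|_2\ge c
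\]
for every elementary Lipschitz field $\bar F$. For every sampled system, also
$\sup_{\alpha\in\U}\|\bar X^\alpha-X^\alpha\|_\Sp\ge c$.
\end{theorem}

\begin{proof}
There is $\eps>0$ such that, for each finite $K\ni a_*$, some $\alpha\in\U$ has
$\m\{\rho(\alpha,K)>5\eps\}>\eps$. Otherwise uniform integrability and
$\rho(\alpha,K)\le\rho(\alpha,a_*)$ would make $\U$ tight. Since $A$ is separable, we can
recursively choose $\alpha^n\in\U$ and finite sets $K_n\subseteq A$, at mutual distances
greater than $5\eps$, with
\[
 \m\{\rho(\alpha^n,K_n)<\eps\}>\eps.
\]
By continuity of translations in $L^2$, choose $h_n\downarrow0$ such that
$\|\rho(\alpha^n_{\cdot+h_n},\alpha^n)\|_2\le1/n$. Norms involving the shift are taken
over $\Omega\times[0,T-h_n]$. Define
\[
 \varsigma(t,a)=\sum_n(-1)^{\lfloor t/h_n\rfloor}
 \Bigl(1\wedge\bigl(2-\rho(a,K_n)/\eps\bigr)^+\Bigr).
\]
The summands have disjoint supports. Hence $|\varsigma|\le1$, and $\varsigma$ is
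$(2/\eps)$-Lipschitz in $a$. Take unit vectors $x\in H$ and $x_0\in H_0$, let
$\sigma=\varsigma(t,a)\langle\cdot,x_0\rangle x$, and let all other data vanish.

Fix an elementary Lipschitz $\bar F$. Put $Y_t^n=\varsigma(t,\alpha_t^n)$, and let
$\bar Y_t^n$ be the truncation to $[-1,1]$ of
$\langle\bar\sigma(Z_t^{\alpha^n})x_0,x\rangle$. When $\rho(a,K_n)<\eps$, we have
$|\varsigma(t+h_n,a)-\varsigma(t,a)|=2$. Therefore
\[
 \liminf_n\|Y^n_{\cdot+h_n}-Y^n\|_2\ge2\sqrt\eps.
\]
On the other hand, $\sigma$ is bounded, so Doob's inequality and coupling give
\[
 \|d(Z^{\alpha^n}_{\cdot+h_n},Z^{\alpha^n})\|_2\le C(\sqrt{h_n}+1/n).
\]
Except on a set of times of measure $O(h_n)$, the field $\bar F$ uses the same Lipschitz
section at $t$ and $t+h_n$. Thus $\|\bar Y^n_{\cdot+h_n}-\bar Y^n\|_2\to0$, and consequently
$\liminf_n\|Y^n-\bar Y^n\|_2\ge\sqrt\eps$. Since
$|Y^n-\bar Y^n|\le|(F-\bar F)(Z^{\alpha^n})|$, the first claim holds with $c=\sqrt\eps$.

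A field sampled from this $F$ has only a diffusion coefficient, which does not depend on
the state. The second claim follows from the It\^o isometry.
\end{proof}

\section{Application to zero-sum games with measurable random coefficients}

\subsection{The game and its value}

In addition to (A), we impose the following conditions.
\begin{enumerate}[(G1)]
\item $A=A_1\times A_2$ with $A_1,A_2$ compact metric spaces, and $F,g$ do not depend on the
laws.
\item Up to null sets, each $\F_t$ is generated by $W$ and $N$ up to time $t$. In
particular $\xi$ is deterministic.
\item Let $p\in H$, $q\in\mathcal L_2(H_0,H)$, and let $Q$ be a bounded self-adjoint operator
on $H$. Let $\psi(e,y)$ be real, measurable in $e$ and continuous in $y\in H$, with
$|\psi(e,y)|\le c(\|y\|^2+\one_\Gamma(e))$ for some $c$ and some $\Gamma$ of finite
$\vartheta$-measure. For all such data and all $(\omega,t,\phi)$, the function
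\[
 \mathcal H(u,v)=f+\langle b,p\rangle+\tfrac12\tr(\sigma\sigma^*Q)+\tr(\sigma^*q)
 +\int_{\mathsf E}\psi(e,\gamma(e))\,\vartheta(de),
\]
with coefficients evaluated at $(\omega,t,\phi,u,v)$, satisfies
\begin{equation}\label{eq:isaacs}
 \inf_{u\in A_1}\sup_{v\in A_2}\mathcal H(u,v)=\sup_{v\in A_2}\inf_{u\in A_1}\mathcal H(u,v).
\end{equation}
\end{enumerate}
The variable $q$ and the dependence of $\psi$ on $e$ account for the covariation of the state
with the random environment. Condition (G3) holds, for example, when $b$ and $f$ are sums of
a function of $u$ and a function of $v$, and the players control disjoint groups of Brownian
coordinates and disjoint sets of marks.

Let $\A_1,\A_2$ be the players' predictable controls, modulo $\m$-null sets. The first player
minimizes. A map $\mathfrak a\colon\A_2\to\A_1$ is \emph{nonanticipative} if, for each $t$,
$v=v'$ on $\Omega\times[0,t]$ implies $\mathfrak a(v)=\mathfrak a(v')$ there. It is
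\emph{delayed} (cf.\ \cite{CR}) if there is a deterministic grid $0=r_0<\dots<r_n=T$ such that
$v=v'$ on $\Omega\times[0,r_i]$ implies $\mathfrak a(v)=\mathfrak a(v')$ on
$\Omega\times[0,r_{i+1}]$. Strategies $\mathfrak b\colon\A_1\to\A_2$ are defined in the same
way. Put
\[
 V^+=\inf_{\mathfrak a\text{ delayed}}\ \sup_{v\in\A_2}J(\mathfrak a(v),v),\qquad
 V^-=\sup_{\mathfrak b\text{ delayed}}\ \inf_{u\in\A_1}J(u,\mathfrak b(u)).
\]
Delayed maps are nonanticipative. If $\mathfrak a,\mathfrak b$ are nonanticipative and one of
them is delayed, then $\mathfrak a\circ\mathfrak b$ has the delay property. Some iterate of it
is therefore constant, so there is a pair with $u=\mathfrak a(v)$ and $v=\mathfrak b(u)$. It
follows that $V^-\le V^+$. It also follows that the two Elliott--Kalton values, defined with
all nonanticipative strategies, lie in $[V^-,V^+]$.

\begin{theorem}\label{thm:game}
Under {\rm(A)} and {\rm(G1)--(G3)}, we have $V^+=V^-$, and both Elliott--Kalton values equal
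this number.
\end{theorem}

A sampled game is a finite chain of finite-dimensional games with constant coefficients. We
treat one link by the discretization of \cite{FS} and the convergence argument of \cite{BS}.
The methods of the next subsection are standard. We give the proofs because the mark space
and the jump amplitudes are general.

\subsection{Games with constant coefficients}

A \emph{test function} is a smooth function $\varphi(t,\zeta)$ on $\R\times\R^d$ with bounded
derivatives of orders two and three. For a bounded family $(\beta,\Sigma,\kappa,\ell)(u,v)$ in
$\R^d\times\mathcal L_2(H_0,\R^d)\times L^2(\vartheta;\R^d)\times\R$, put
\begin{align*}
 \mathcal G^{u,v}\varphi&=\partial_t\varphi+\beta\cdot D\varphi
 +\tfrac12\tr(\Sigma\Sigma^*D^2\varphi)
 +\int_{\mathsf E}\bigl[\varphi(t,\zeta+\kappa(e))-\varphi-\kappa(e)\cdot D\varphi\bigr]
 \vartheta(de),\\
 \mathcal I\varphi&=\inf_u\sup_v\bigl(\mathcal G^{u,v}\varphi+\ell(u,v)\bigr).
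\end{align*}
A function $w$ on a strip $[r_0,r_1]\times\R^d$ is a \emph{subsolution} if
$\mathcal I\varphi\ge0$ at every interior point at which $w-\varphi$ attains its maximum over
the strip, for every test function $\varphi$. \emph{Supersolutions} are defined with minima and
$\mathcal I\varphi\le0$.

We use Jensen's lemma in the following form; see \cite[Lemma~A.3 and its proof]{CIL}. Suppose a
semiconvex function $\Psi$ attains its maximum over a closed ball only at the center. Then, for
every $\delta>0$, the points that maximize $\Psi+\langle y,\cdot\rangle$ over the ball for some
$|y|\le\delta$ form a set of positive measure. We also use Alexandrov's theorem: semiconvex
functions have second-order Taylor expansions almost everywhere \cite[Theorem~A.2]{CIL}.

\begin{lemma}\label{lem:comparison}
Let $w^+$ be a uniformly continuous subsolution and $w^-$ a uniformly continuous supersolution,
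with $w^+=w^-$ at $t=r_1$. Then $w^+\le w^-$.
\end{lemma}

\begin{proof}
Extend both functions to be constant in time outside the strip. Their difference is bounded.
Suppose it equals $4c>0$ at an interior point $(\hat t,\hat\zeta)$. Choose a smooth
$\chi_0(t)>0$ with bounded derivatives, such that $\chi_0'<0$, $\chi_0(\hat t)<c$, and
$\chi_0>\sup(w^+-w^-)$ for $t\le(r_0+\hat t)/2$. Put
$\chi=\chi_0(t)+\eps(1+|\zeta|^2)^{1/2}$. For small $\eps$, the supremum of $w^+-w^--\chi$
exceeds $2c$, and $K=\{w^+-w^--\chi\ge c\}$ is a compact subset of the open strip.

Let $\overline w$ be a quadratic sup-convolution of $w^+$ in $p=(t,\zeta)$, and $\underline w$ a
quadratic inf-convolution of $w^-$. They are uniformly continuous, and respectively semiconvex
and semiconcave. Take the convolution parameter so small that both are within $c/4$ of the
original functions, and that for $p\in K$ the extrema defining them are attained in the open
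strip. Since $\mathcal I$ commutes with translations, $\overline w$ and $\underline w$ keep the
subsolution and supersolution properties for global extrema located in $K$.

The semiconvex function $\Psi=\overline w-\underline w-\chi$ attains a maximum greater than $2c$,
and $\{\Psi\ge3c/2\}\subseteq K$. Add a small smooth bump to make the maximum strict, apply
Jensen's lemma, and cut off the linear perturbation outside the ball. This gives a smooth
compactly supported $\chi_1$, of $C^2$ norm at most $\eps$, such that $\Psi-\chi_1$ has a global
maximum at a point $p_0=(t_0,\zeta_0)\in K$ where $\overline w$ has a second-order Taylor
polynomial $w_0$.

There is a test function $\varphi$ with
\[
 \overline w\le\varphi\le\overline w+\eps|p-p_0|^2.
\]
Indeed, choose $\varrho$ such that $|\overline w-w_0|\le\frac\eps2|p-p_0|^2$ for
$|p-p_0|\le2\varrho$. Let $w_1$ be a mollification of $\overline w$ with
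$|w_1-\overline w|\le\frac\eps2\varrho^2$. Let $\kappa_0$ be a smooth cutoff with values in
$[0,1]$, equal to $1$ for $|p-p_0|\le\varrho$ and to $0$ for $|p-p_0|\ge2\varrho$. Then
$\varphi=\kappa_0w_0+(1-\kappa_0)w_1+\frac\eps2|p-p_0|^2$ has the required properties.

Put $\Theta=\chi+\chi_1+\eps|p-p_0|^2$. At $p_0$, the function $\overline w-\varphi$ has a global
maximum and $\underline w-(\varphi-\Theta)$ has a global minimum. Hence
\[
 0\le\mathcal I\varphi(p_0)-\mathcal I(\varphi-\Theta)(p_0)
 \le\sup_{u,v}\mathcal G^{u,v}\Theta(p_0)\le\max_{[r_0,r_1]}\chi_0'+C\eps,
\]
where $C$ depends only on $d$ and the coefficient bounds. For small $\eps$ this is a
contradiction.
\end{proof}

Now let $(\beta,\Sigma,\kappa,\ell)$ be a Lipschitz function of
$(\eta,u,v)\in\R^{d'}\times A_1\times A_2$. Fix $0\le r<r'\le T$ and a Lipschitz function $\Phi$
on $\R^{d'}\times\R^d$. Given a square-integrable $\F_r$-measurable $z_r=(\eta,\zeta_r)$ and
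predictable controls, put $z_t=(\eta,\zeta_t)$, where
\[
 d\zeta_t=\beta\,dt+\Sigma\,dW_t+\int_{\mathsf E}\kappa(e)\,\widetilde N(dt,de),\qquad
 \Xi=\int_r^{r'}\ell\,dt+\Phi(z_{r'}),
\]
and the coefficients are evaluated at $(\eta,u_t,v_t)$. A \emph{step feedback} chooses, at each
point $t$ of a finite deterministic grid, an action that is a Borel function of $z_t$, and holds
it until the next point.

\begin{lemma}\label{lem:onestep}
Suppose that, for every $\eta$ and every test function, the infimum and supremum defining
$\mathcal I$ can be interchanged. Then there is a Lipschitz function $w$ with the following
property. For all $R,\eps>0$, each player has a step feedback such that
\[
 \E[\one_{\Omega'}(\Xi-w(z_r))]\le\eps\qquad\text{and}\qquad
 \E[\one_{\Omega'}(\Xi-w(z_r))]\ge-\eps,
\]
the first when the minimizer uses the feedback and the second when the maximizer does. These
bounds hold for every control of the opponent, every $\Omega'\in\F_r$, and every $z_r$ with
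$\E|z_r|^2\le R$.
\end{lemma}

\begin{proof}
\emph{Step 1: the scheme.} Let $h=(r'-r)/n$. For a Lipschitz function $\psi$, define
\[
 T^+\psi(z)=\inf_{u\in A_1}\ \sup_{v(\cdot)}\ \E\Bigl[\int_0^h\ell\,dt+\psi(z_h)\Bigr],
 \qquad z_0=z.
\]
Here $u$ is constant, and the supremum is over predictable controls on all stochastic bases
carrying $(W,N)$. Define $T^-$ by a supremum over constant $v$ of an infimum over $u(\cdot)$.
Both operators are monotone and commute with the addition of constants.

Two solutions with the same controls satisfy $\E|z_h-z'_h|^2\le(1+Ch)|z-z'|^2$. Therefore
$\Lip(T^\pm\psi)\le(1+Ch)\Lip(\psi)+Ch$. Put
\[
 w_n^\pm(r'-ih,\cdot)=(T^\pm)^i\Phi,\qquad0\le i\le2n,
\]
and interpolate linearly in time. These functions are Lipschitz in $z$, uniformly in $n$.

For $\eta$ in a bounded set they are also $\frac12$-H\"older in time, uniformly in $n$ and
$\zeta$. To see this, mollify a Lipschitz $\psi$ in $\zeta$ at scale $\varrho$. By It\^o's
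formula, $T^\pm$ moves the mollified function by at most $Ch(1+1/\varrho)$. For fixed $\eta$ the
operators are nonexpansive in the supremum distance, so
$|(T^\pm)^i\psi-\psi|\le C\varrho+Cih(1+1/\varrho)$. Take $\varrho=\sqrt{ih}$. Along a
subsequence, $w_n^\pm$ thus converge locally uniformly to functions $w^\pm$, which equal $\Phi$
at time $r'$.

\emph{Step 2: comparison of the limits.} Fix $\eta$ and suppress it. For a test function
$\varphi$, the functions $\mathcal G^{u,v}\varphi$ are Lipschitz in $(t,\zeta)$, uniformly in
$(u,v)$. It\^o's formula gives
\begin{equation}\label{eq:consistent}
 T^+[\varphi(t+h,\cdot)](\zeta)=\varphi(t,\zeta)+h\,\mathcal I\varphi(t,\zeta)+O(h^{3/2}).
\end{equation}
By hypothesis, the same expansion holds for $T^-$.

Suppose $w^+-\varphi$ attains its maximum over $[2r-r',r']\times\R^d$ at an interior point $p_0$.
Put $\varphi_\eps=\varphi+\eps|p-p_0|^2$. The functions $w_n^+$ have uniform linear growth, so
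$w_n^+-\varphi_\eps$ has maximizers $p_n$ over the product of the time grid and $\R^d$, and
$p_n\to p_0$. The recursion, monotonicity and \eqref{eq:consistent} give
$\mathcal I\varphi_\eps(p_n)\ge-C\sqrt h$. Letting $n\to\infty$ and then $\eps\to0$ shows that
$w^+$ is a subsolution. In the same way, $w^-$ is a supersolution. By
Lemma~\ref{lem:comparison}, $w^+\le w^-$. Set $w=w^+(r,\cdot)$.

\emph{Step 3: the feedbacks.} Local uniform convergence and linear growth allow us to fix $n$ such
that $\E|w_n^\pm(r,z_r)-w^\pm(r,z_r)|\le\eps/2$ whenever $\E|z_r|^2\le R$. Partition
$\R^{d'+d}$ into countably many Borel sets $D_j$ of diameter at most $\tau$, and choose
$z^j\in D_j$. At a grid time $t$, on $\{z_t\in D_j\}$, let the minimizer use an action that is
$\tau$-optimal in the definition of $T^+[w_n^+(t+h,\cdot)](z^j)$.

Conditioning on $\Omega'\cap\{z_t\in D_j\}$, if this event has positive probability, and shifting
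time by $t$ produces a stochastic basis allowed in the definition of $T^+$. Replacing $z_t$ by
$z^j$ costs at most $C\tau$. Summing over $j$ gives
\[
 \E\Bigl[\one_{\Omega'}\Bigl(\int_t^{t+h}\ell\,ds+w_n^+(t+h,z_{t+h})-w_n^+(t,z_t)\Bigr)\Bigr]
 \le C\tau.
\]
Sum over the $n$ steps and choose $\tau$ with $Cn\tau\le\eps/2$. This proves the first bound. The
symmetric argument with $T^-$, together with $w^-(r,\cdot)\ge w$, proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}

Let $W^1,W^2,\dots$ be the coordinates of $W$ in an orthonormal basis, followed by zeros if
$H_0$ is finite dimensional. Let $\Gamma_1,\Gamma_2,\dots$ enumerate a countable generating ring
of subsets of $\mathsf E$ of finite measure that contains the sets $E_m$. Put
\[
 R_t^m=\bigl(W_t^i,\ \widetilde N((0,t]\times\Gamma_i)\bigr)_{i\le m}.
\]
Let $\F_s^0$ consist of the events determined by some $R^m$ at finitely many times in $[0,s]$.
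These algebras increase with $s$, and by (G2) they are dense in $\F_s$.

Since $A$ is compact, Theorem~\ref{thm:approx} provides sampled systems with events from these
algebras for which $\sup_\A|\bar J-J|$ is arbitrarily small. This supremum bounds
$|\bar V^\pm-V^\pm|$. It therefore suffices to prove $\bar V^+\le\bar V^-$ for each such system.

Fix one. After refining its grid, there is an $m$ such that each $\Omega_{l,j}$ is determined by
$(R^m_{s_0},\dots,R^m_{s_l})$. Put
\[
 \zeta_t=(P\bar X_t,R_t^m)\in\R^d,\qquad\eta_l=(\zeta_{s_0},\dots,\zeta_{s_l}).
\]
The second moments of $\eta_l$ are bounded uniformly over the controls. On
$\Omega_{l,j}\times(s_l,s_{l+1}]$, the coefficients of $\zeta$ and the running cost are Lipschitz
functions of $(\eta_l,u,v)$.

They also satisfy the hypothesis of Lemma~\ref{lem:onestep}. Indeed, by \eqref{eq:sampled}, for
fixed $\eta_l$ the field $\bar F$ equals $F(\omega',t',\phi',u,v)$, with $(\omega',t',\phi')$
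independent of $(u,v)$. Write $x$ for the state coordinates of $\zeta$. Up to a term independent
of $(u,v)$, the quantity $\mathcal G^{u,v}\varphi+\ell$ is then a Hamiltonian from (G3). It has
$p=D_x\varphi$ and $Q=D_x^2\varphi$, extended by zero from $PH$, and $q$ consists of the mixed
derivatives in $x$ and the Brownian coordinates. Its jump integrand is
\[
 \psi(e,y)=\varphi(t,\zeta+\Delta)-\varphi(t,\zeta)-\Delta\cdot D\varphi(t,\zeta),\qquad
 \Delta=\bigl(Py,(0,\one_{\Gamma_i}(e))_{i\le m}\bigr),
\]
which satisfies the bound required in (G3).

We need one more observation. If $\psi_j$ are finitely many Lipschitz functions and $\eps>0$,
there is a Lipschitz function $\psi$ with
\begin{equation}\label{eq:merge}
 \E\Bigl|\sum_j\one_{\Omega_{l,j}}\psi_j(\eta_l)-\psi(\eta_l)\Bigr|\le\eps
 \qquad\text{for all controls}.
\end{equation}
To obtain it, first truncate the $\psi_j$, using the second moment bound. Then approximate the
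indicators in $L^1$ by bounded Lipschitz functions of $(R^m_{s_0},\dots,R^m_{s_l})$, whose law does
not depend on the controls.

We now prove the following claim by backward induction on $l$. For every $\eps>0$ there are a
Lipschitz function $w_l$ and, for each player, a piecewise constant feedback rule on $(s_l,T]$
such that
\[
 \E\Bigl[\int_{s_l}^T\bar f\,dt+\bar g-w_l(\eta_l)\Bigr]
\]
is at most $\eps$ if the minimizer follows the rule, and at least $-\eps$ if the maximizer does.
This is to hold for all controls before $s_l$ and all later controls of the opponent.

For $l=M$ the claim is \eqref{eq:merge}. Suppose $w_{l+1}$ has been found with accuracy $\eps/3$.
For each of the finitely many $j$, apply Lemma~\ref{lem:onestep} on $[s_l,s_{l+1}]$ to the
coefficients belonging to $\Omega_{l,j}$, with $\eta=\eta_l$, $\Phi=w_{l+1}$ and
$\Omega'=\Omega_{l,j}$. Choose the errors to have sum at most $\eps/3$. We obtain Lipschitz
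functions $w^j$, and each player uses the $j$th feedback on $\Omega_{l,j}$. By \eqref{eq:merge},
we can replace $\sum_j\one_{\Omega_{l,j}}w^j(\eta_l,\zeta_{s_l})$ by a Lipschitz function
$w_l(\eta_l)$ with error at most $\eps/3$. This proves the claim.

Each rule chooses its actions at finitely many deterministic times from the past of $\zeta$, so it
defines a delayed strategy. Since $\eta_0$ is deterministic, the claim for $l=0$ gives
\[
 \bar V^+\le w_0(\eta_0)+\eps\le\bar V^-+2\eps.
\]
As $\eps$ is arbitrary, the theorem follows.\qed

\begin{remark}[Scope]
Under mere measurability we give no bound on the size of the sampled systems. The state law enters
them through a finite-dimensional marginal, which is still a measure. The game theorem excludes law
dependence, and we do not claim uniqueness of viscosity solutions of the stochastic Isaacs equation.
For non-tight classes of controls, the uniform estimate of \cite[Proposition~5.1]{MQ} is not
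contained in ours; by Theorem~\ref{thm:necessity}, uniform approximation of the coefficients on
such a class can fail under (A) alone.
\end{remark}

\end{document}
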